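# A Size-Independent Price of Communication Delays under a Resolvent Condition: Application to Vehicle Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares distributed LQ control, with a delay of $h$ steps per hop, to centralized control without delay. The subsystems are coupled to their neighbors in an arbitrary connected graph. We assume that the state weight is well conditioned and that some static gain satisfies a resolvent bound, which is weaker than a uniform stability margin. If the normalized delay $\varepsilon$ of one hop is small relative to this bound, one linear state-feedback controller attains the centralized cost within a factor $1+O(\varepsilon)$ for every noise covariance. The factor is independent of the size and topology of the network, and model data need not travel faster than measurements. If the static gain is decentralized, the bound holds for every delay, even without partial nestedness. The order in $\varepsilon$ is optimal. An output-feedback version is proved for $h=1$, fast sampling, and block-diagonal sensing, weights and covariances. Heterogeneous platoons with bounded parameters satisfy the state-feedback assumptions uniformly in their length. For identical vehicles, unit noise covariance and $h=1$, we find the exact limit of the cost ratio.

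## I. INTRODUCTION

In a long platoon, information is relayed from vehicle to vehicle. One hop is fast, but the time needed to cross the formation grows with its length. A designer therefore needs to know which of these two delays determines the achievable performance.

Feyzmahdavian, Alam and Gattami [1] derived the optimal controller for three aerodynamically coupled vehicles with correlated disturbances and one step of delay per hop. In their example, its cost exceeded the centralized cost by only 0.01%. They aimed at designs based on local model knowledge, and left longer platoons and arbitrary delays open. We ask whether such closeness to the centralized cost persists in large networks.

When information travels at least as fast as the dynamics, linear controllers are optimal [2] and synthesis is convex [4]. State-space solutions are given in [5] and, for independent disturbances, in [6]. Correlation changes the problem substantially [7], and without partial nestedness nonlinear controllers can be better [3]. These works do not bound the loss relative to centralized control uniformly in the network size.

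The closest bounds known to us use spatial decay. Shin et al. [8] show that instantaneous access to a large neighborhood is nearly optimal. Zhou and Matias [9] also treat information that spreads at the speed of the plant, with a cost corresponding to unit noise covariance. Both require uniform stabilizability and subexponential graph growth, and their bounds become small as the radius of instantaneous communication grows. Platoons lose uniform stabilizability as they lengthen [10]. Latency trade-offs for consensus networks appear in [11], and competitive ratios under limited model information, for fully actuated plants, in [12].

Our main result is that, under a resolvent condition, the relative loss is governed by the delay of a single hop. It applies when that delay is short, and for every delay when a decentralized gain satisfies the condition. The proof starts from the orthogonal decomposition in [1]. We refine it into one level for each information radius, and the plant becomes tridiagonal in these levels for every graph and covariance. We then delay each level of the centralized response and repair the resulting error.

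Several tools are borrowed. Closed-loop responses are described as in system level synthesis [13], and the resolvent condition is Ritt's [14]. Conjugation by a function of distance goes back to [15], and treating a delay error as a filtered time difference is a classical small-gain device [16]. The output-feedback iteration is a form of homological perturbation [17].

Sec. II describes the problem and Sec. III states the results. Sec. IV derives the controllers, Sec. V examines sharpness, and Sec. VI concludes.

### Notation

The sequence $x(0),\dots,x(k)$ is written $x(0{:}k)$. We use $|\cdot|$ for vector norms and $\|\cdot\|$ for $\ell^2$ norms and induced norms. For sequences on $\mathbb Z$, $S$ is the unit delay, $\partial=1-S$, and $\delta_t$ is the unit pulse at $t$. The parts of a sequence $f$ on $t<0$ and $t\ge0$ are $f_-$ and $f_+$.

## II. SYSTEM MODEL AND PROBLEM DESCRIPTION

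### A. System Model

Consider $M$ subsystems on a connected graph with distance $d(i,j)$:
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(0)=0 .$$
The vectors $w(k)$ are i.i.d. with zero mean and arbitrary covariance $W\succeq0$. A block matrix is *local* if its $(i,j)$ block vanishes whenever $d(i,j)>1$.

Each hop takes $h\ge1$ steps. A controller is *admissible* if $u_i(k)$ is a measurable function of
$$\mathcal I_i(k)=\{x_j(0{:}k-h\,d(i,j)):\ j=1,\dots,M\}.$$
By the triangle inequality, $\mathcal I_i(k)$ also determines $u_j(s)$ for $s\le k-h\,d(i,j)$. The pattern in [1] is the chain with $M=3$ and $h=1$.

With the sampling time $T_s$ written explicitly, the platoon model of [1] is, apart from noise,
$$\begin{aligned}
d_i(k+1)&=d_i+T_s(v_{i-1}-v_i), &&2\le i\le M,\\
v_i(k+1)&=v_i+T_s(-a_iv_i-\beta_id_i-\gamma_id_{i+1}+b_iu_i), &&1\le i\le M.
\end{aligned}\tag{1}$$
Vehicle $i$ has velocity deviation $v_i$ and gap deviation $d_i$, with $d_1=d_{M+1}=0$. The coefficients $\beta_i,\gamma_i\ge0$ describe the aerodynamic coupling.

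### B. Cost Function

The cost is
$$J=\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbf E\{x(k)^\top Qx(k)+|u(k)|^2\}.$$
A positive definite block-diagonal input weight is absorbed into $B$. For the platoon, the stage cost of [1] is
$$\sum_{i\ge2}\big[q_i^\tau(d_i-\tau v_i)^2+q_i^\Delta(v_{i-1}-v_i)^2+q_i^dd_i^2\big]+\sum_{i\ge1}\big[q_i^vv_i^2+q_i^uu_i^2\big],\tag{2}$$
with time gap $\tau$ and nonnegative weights.

### C. Problem Formulation

**Assumption 1.** The matrices $A,B,Q$ are local, $(A,B)$ is stabilizable, $I\preceq Q\preceq\kappa I$, and $N=[\,A-I\ \ B\,]$ satisfies $\|N\|\le\nu$.

**Assumption 2.** There is a matrix $F$ such that, for all $|\lambda|>1$, the following inverse exists and
$$|\lambda-1|\,\left\|\begin{bmatrix}I\\F\end{bmatrix}(\lambda I-A-BF)^{-1}\right\|\le K .$$

Letting $\lambda\to\infty$ shows that $K\ge1$. The gain $F$ may be dense, and $A+BF$ may have eigenvalues at or near $1$. Uniform bounds on $\|F\|$ and on the exponential decay of $(A+BF)^t$ give a uniform $K$, but are not necessary. For example, $F=0$ and $K=2$ work whenever $A$ is symmetric with spectrum in $[0,1]$.

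Let $X$ be the stabilizing Riccati solution and $u=-Lx$ the LQR law. The optimal centralized cost is $J_c=\mathbf{Tr}\{XW\}$ [19]. We seek to bound $J/J_c$ in terms of
$$\varepsilon=h\nu ,$$
the delay of one hop measured on the time scale of the plant.

The *data of node $j$* are the $j$th block rows and columns of $A,B,Q$. In case (b) below, they also include $F_{jj}$.

## III. MAIN RESULT

**Theorem 1.** *Let Assumptions 1 and 2 hold, and consider either of two cases:*

- *(a) $K\varepsilon\le1/20$. Put $\rho=1+140\kappa K\varepsilon$ and $F_0=0$.*
- *(b) $F$ is block diagonal. Put $\rho=36\kappa K^2(1+\varepsilon)$ and $F_0=F$.*

*Then there is an admissible controller*
$$u(k)=F_0x(k)+\sum_{t=0}^{k-1}V(t)\,w(k-1-t),\tag{3}$$
*independent of $W$ and with a stable rational closed loop, such that*
$$J\le\rho\,J_c\qquad\text{for every }W\succeq0 .$$

*Moreover, fix any family of plants with the same graph, dimensions and constants, all in the same case. The gains can be chosen for the whole family so that block row $i$ of $V(t)$ depends only on the data of nodes $j$ with $h(d(i,j)+1)\le t$.*

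If $F$ is block diagonal, the two cases together give
$$J\le(1+756\kappa K^3\varepsilon)J_c\qquad\text{for every }h,\tag{4}$$
because $1+\varepsilon\le21K\varepsilon$ when $K\varepsilon>1/20$.

No admissible controller has cost below $J_c$. Hence (3) is also within the factor $\rho$ of the best nonlinear controller, whether or not the information is partially nested. The last statement of the theorem means that, given the family, no initial exchange of models is needed: the data that determine each gain can arrive before that gain is first used.

**Corollary 1.** *Consider (1)–(2). Suppose that all coefficients and weights are bounded, and that $b_i,q_i^d,q_i^v,q_i^u$ are bounded below by a positive constant. Suppose also that $0\le\gamma_i\le\bar\gamma$, where $0<16\bar\gamma T_s^2\le1$. For every $M$ and $h$, some admissible linear controller satisfies*
$$J\le(1+C_0\,hT_s)J_c\qquad\text{for every }W\succeq0 .$$
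*The constant $C_0$ depends only on the parameter bounds.*

Here $hT_s$ is the latency of one radio link. The next result allows noisy measurements.

**Theorem 2.** *Let $h=1$ and $y=Cx+v$, where $v$ and $w$ are independent Gaussian white noises and $v$ has unit covariance. Node $i$ knows $y_j(0{:}k-d(i,j))$ for all $j$. Suppose that $C,Q,W$ are block diagonal, that both $(A,B,Q)$ and $(A^\top,C^\top,W)$ satisfy Assumptions 1 and 2, and that $K^2\nu\le1/500$. Then some linear controller with this information has a stable rational closed loop and cost at most*
$$(1+400\kappa K^2\nu)^2$$
*times the optimal centralized LQG cost.*

For identical vehicles, the limiting loss can be computed exactly. Define the cost of a uniform steady motion,
$$c(d,v)=q^\tau(d-\tau v)^2+q^dd^2+q^vv^2+\frac{q^u}{b^2}\big(av+(\beta+\gamma)d\big)^2 .$$

**Theorem 3.** *Consider (1)–(2) with identical vehicles, $b,q^d,q^v,q^u>0$, $W=I$ and $h=1$. Write $c(1,s)=c_0\big((s-s_0)^2+s_1^2\big)$ with $s_1>0$. Let $J_d$ be the infimum of $J$ over all admissible controllers. Then $J_d$ and $J_c$ are both of order $M\log M$, and*
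$$\lim_{M\to\infty}\frac{J_d}{J_c}=\frac{\pi}{\arctan\frac{1/T_s-s_0}{s_1}+\arctan\frac{1/T_s+s_0}{s_1}} .$$

For small $T_s$, the limit is $1+2s_1T_s/\pi+O(T_s^2)$.

## IV. CONTROLLER DERIVATION

For a sequence $z=(x,u)$, define
$$Tz=x-S(Ax+Bu)=\partial x-SNz,\qquad \|z\|_Q^2=\langle x,Qx\rangle+\|u\|^2 .$$
A *response* is a square-summable matrix sequence $\Phi=(\Phi_x,\Phi_u)$ that vanishes for $t<0$ and satisfies $T\Phi=\delta_0I$. With $V=\Phi_u-F_0\Phi_x$, controller (3) produces this response. Its cost is $\mathbf{Tr}\{PW\}$, where
$$P=\sum_t\big(\Phi_x(t)^\top Q\Phi_x(t)+\Phi_u(t)^\top\Phi_u(t)\big).$$

Node $j$ can compute $w_j(s)$ at time $s+h$ from its own data and the states and inputs in its neighborhood. This value reaches node $i$ after a further $h\,d(i,j)$ steps. Thus (3) is admissible if $V_{ij}(t)=0$ for $t<h(d(i,j)+1)$.

By Assumption 2, the rational system
$$H=\begin{bmatrix}I\\F\end{bmatrix}\partial\,\big(I-S(A+BF)\big)^{-1}$$
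is causal and stable, with
$$TH=\partial,\qquad\|H\|\le K.\tag{5}$$
An error of the form $\partial f$ in the dynamics can therefore be repaired by a correction of norm at most $K\|f\|$. We also need the following fact.

**Lemma 1.** *Under Assumptions 1 and 2 with $\nu\le1$, there is a causal, stable, rational $G$ with $TG=I$ such that, for every vector $a$,*
$$\|\partial G\|\le6K,\qquad\|GT\|\le9K,\qquad\|G\delta_0Na\|\le3K\sqrt\nu\,|a| .$$

*Proof.* See Appendix A. ∎

### A. State Decomposition

Fix a finite family of plants indexed by $\theta$, and a matrix $W_\theta\succ0$ for each. Let $\mathcal X$ be the space of tuples $Z=(Z_\theta)$ of matrices of the size of $\Phi_x(t)$, with inner product
$$\langle Z,Z'\rangle=\sum_\theta\mathbf{Tr}\{Z_\theta W_\theta Z_\theta'^\top\}.$$
Define $\mathcal U$ likewise for matrices of the size of $\Phi_u(t)$.

The operators $A,N,Q,T,H,G$ act on these tuples from the left, plant by plant. Their norm bounds remain valid, since they apply to each column of $Z_\theta W_\theta^{1/2}$. The adjoint of left multiplication by a matrix is left multiplication by its transpose.

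Let $\mathcal X^n$ consist of the tuples whose block row $i$, for every $i$,

- is supported on block columns $j$ with $d(i,j)<n$, and
- depends on $\theta$ only through the data of these nodes $j$.

These subspaces increase from $\mathcal X^0=\{0\}$ to $\mathcal X^D=\mathcal X$, where $D$ is the graph diameter plus one. Call the orthogonal difference $\mathcal X^n\ominus\mathcal X^{n-1}$ *level $n$*. Define $\mathcal U^n$ and its levels in the same way. The tuple $\xi$ of identity matrices lies in level 1.

**Lemma 2.** *We have $N=N_0+N_\uparrow+N_\downarrow$ and $Q=Q_0+Q_\uparrow+Q_\uparrow^*$. The subscripts $0,\uparrow,\downarrow$ denote operators that preserve the level, raise it by one, and lower it by one. Furthermore,*
$$\|N_\uparrow\|,\|N_\downarrow\|\le\nu,\qquad\|Q_\uparrow\|\le\kappa .$$
*In case (b), $F$ preserves levels.*

*Proof.* Block row $i$ of $NZ$ combines rows of $Z$ at distance at most one from $i$, with coefficients among the data of node $i$. Hence $N$ maps $\mathcal X^n\oplus\mathcal U^n$ into $\mathcal X^{n+1}$. For the same reason, $N^*$ maps $\mathcal X^n$ into $\mathcal X^{n+1}\oplus\mathcal U^{n+1}$. The block of $N$ between levels $n$ and $n'$ therefore vanishes if $|n-n'|>1$.

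Each of $N_\uparrow,N_\downarrow$ is an orthogonal direct sum of blocks of $N$, which gives the norm bound. The same argument applies to $Q$. In case (b), it applies to $F$ with $n+1$ replaced by $n$. ∎

The graph, the covariances and the model dependence enter the estimates below only through this lemma.

### B. Controller Decomposition

Call a tuple of responses *feasible* if $V(t)\in\mathcal U^{\lfloor t/h\rfloor}$ for all $t\ge0$. This condition does not depend on the $W_\theta$. It implies admissibility and the model dependence stated in Theorem 1. Equivalently, level $n$ of $V(t)$ vanishes for $t<hn$.

Let $\Sigma$ delay level $n$ by $hn$ steps. It is unitary on $\ell^2(\mathbb Z)$ and commutes with $S$.

**Lemma 3.** *We have $\Sigma^{-1}T\Sigma=T-\partial E$, where*
$$E=\sum_{l=1}^h\big(S^{l-h}N_\uparrow-S^lN_\downarrow\big),\qquad\|E\|\le2\varepsilon .$$

*Proof.* By Lemma 2,
$$\Sigma^{-1}N\Sigma-N=(S^{-h}-1)N_\uparrow+(S^h-1)N_\downarrow .$$
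Multiply by $S$ and use $S(1-S^h)=\partial\sum_{l=1}^hS^l$. ∎

Distant levels are delayed by a long time, but the error contains only the difference $h$ between adjacent delays.

Let $z^\circ=(x^\circ,u^\circ)$ be the tuple of LQR responses, and put
$$J^\circ=\|z^\circ\|_Q^2=\sum_\theta\mathbf{Tr}\{X_\theta W_\theta\},\qquad\zeta=\|z^\circ\|\le\sqrt{J^\circ}.$$
Since $x^\circ(t+1)-x^\circ(t)=Nz^\circ(t)$ for $t\ge0$,
$$|\xi|^2=\sum_{t\ge0}\big(|x^\circ(t)|^2-|x^\circ(t+1)|^2\big)\le2\nu\zeta^2 .$$
Let $g(t)=\xi$ for $-h\le t<0$, and $g(t)=0$ otherwise. Then
$$\partial g=\delta_{-h}\xi-\delta_0\xi,\qquad\Sigma\delta_{-h}\xi=\delta_0\xi,\qquad\|g\|\le\sqrt{2\varepsilon}\,\zeta.\tag{6}$$

### C. Controller Derivation for Short Delays

**Lemma 4.** *In case (a), there is a feasible $z$ with $\|z\|_Q^2\le\rho J^\circ$.*

*Proof.* Note that $\nu\le\varepsilon\le1/20$. The state may spread ahead of the messages, so we first construct a repair that uses no input at negative times.

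*Step 1: the repair operator.* Introduce the norm
$$\|f\|_*^2=\sum_t\max(1,4^{-t/h})\,|f(t)|^2 .$$
In this norm, delays have gain at most 1 and advances by at most $h$ steps have gain at most 2. Hence $\|E\|_*\le3\varepsilon$.

Given $f$, define $y=\tilde Hf$ as follows. For $t<0$, put $y(t)=(f(t)+r(t),0)$, where
$$r(t)=\sum_{l\ge1}A^{l-1}(A-I)f(t-l).$$
Then $r(t)-r(t-1)=Ny(t-1)$, which says that $Ty=\partial f$ on $t<0$. Also,
$$\|r\|_*\le\frac{\nu}{2^{1/h}-1-\nu}\|f_-\|_*\le2\varepsilon\|f_-\|_*,$$
so $\|y_-\|_*\le1.1\|f_-\|_*$. By Cauchy–Schwarz, $a=\sum_{t<0}y(t)$ satisfies
$$|a|\le(h/\ln4)^{1/2}\|y_-\|_*\le\sqrt h\,\|f_-\|_* .$$
At $t=0$, the equation $Ty=\partial f$ requires the state to equal $f(0)+Na$. Setting $y_+=Hf_++G\delta_0Na$ therefore gives $T\tilde H=\partial$ on all of $\mathbb Z$. By (5) and Lemma 1,
$$\|y_-\|_*\le1.1\|f_-\|_*,\qquad\|y_+\|\le K\|f_+\|+3K\sqrt\varepsilon\,\|f_-\|_*.\tag{7}$$
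Consequently $\|\tilde H\|_*\le5K/3$ and $\|E\tilde H\|_*\le1/4$.

*Step 2: a fixed point.* There is a unique $e$ of finite weighted norm with
$$e=E(z^\circ+\tilde Hg)+E\tilde He .$$
Put $f=g+e$, $y=\tilde Hf$ and $\tilde z=z^\circ+y$. Then $e=E\tilde z$, and
$$(T-\partial E)\tilde z=\delta_0\xi+\partial g=\delta_{-h}\xi.\tag{8}$$
By Lemma 3, $z=\Sigma\tilde z$ satisfies $Tz=\delta_0\xi$.

The input part of $\tilde z$ vanishes for $t<0$, so level $n$ of the input of $z$ vanishes for $t<hn$. For $t<0$, the state of $z$ obeys $x(t)=Ax(t-1)$ and $|x(t)|=O(2^{t/h})$. Since $\|A\|\le1+\nu<2^{1/h}$, it vanishes there. Thus $z$ is feasible.

*Step 3: the cost of $\tilde z$.* We have $\|g\|_*\le2\sqrt{2\varepsilon}\,\zeta$, and (7) gives $\|\tilde Hg\|_*\le1.25\zeta$. Hence
$$\|e\|_*\le\tfrac43\cdot3\varepsilon\cdot2.25\zeta=9\varepsilon\zeta .$$
It follows that $\|f_+\|\le9\varepsilon\zeta$ and $\|f_-\|_*\le5\sqrt\varepsilon\,\zeta$. Applying (7) again,
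$$\|y_-\|\le5.5\sqrt\varepsilon\,\zeta,\qquad\|y_+\|\le24K\varepsilon\zeta .$$
Since $z^\circ$ vanishes for $t<0$, we obtain $\|\tilde z\|^2\le6.4\zeta^2$ and
$$\|\tilde z\|_Q^2\le\big(\sqrt{J^\circ}+\sqrt\kappa\|y_+\|\big)^2+\kappa\|y_-\|^2\le(1+108\kappa K\varepsilon)J^\circ .$$

*Step 4: the cost of $z$.* By Lemma 2,
$$\|z\|_Q^2-\|\tilde z\|_Q^2=2\langle\tilde x,Q_\uparrow(S^{-h}-1)\tilde x\rangle .$$
Equation (8) reads $\partial\tilde x=\delta_{-h}\xi+S\Sigma^{-1}N\Sigma\tilde z$. Since $S^{-h}-1=\sum_{l=1}^hS^{-l}\partial$, the sequence $(S^{-h}-1)\tilde x$ equals $S^{-h}g$ plus a term of norm at most $\varepsilon\|\tilde z\|$. The first term is supported on $t<0$, where $\tilde z=y$. The difference in cost is therefore at most
$$2\kappa\big(\|y_-\|\|g\|+\varepsilon\|\tilde z\|^2\big)\le29\kappa\varepsilon\zeta^2 .$$
Adding this to Step 3 proves the lemma. ∎

### D. Controller Derivation for Arbitrary Delays

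**Lemma 5.** *In case (b), there is a feasible $z$ with $\|z\|_Q^2\le\rho J^\circ$.*

*Proof.* We slow the centralized response down before delaying it. Let $m=\lceil\varepsilon\rceil$ and
$$\hat z(t)=(\hat x(t),\hat u(t))=\tfrac1m\,z^\circ(\lfloor t/m\rfloor),$$
so that $\|\hat z\|=\zeta/\sqrt m$. Define $\bar x(t)=\xi+N\sum_{0\le s<t}\hat z(s)$ for $t\ge0$, and $\bar x(t)=0$ otherwise.

The sequence $\bar x$ interpolates linearly between the values $\bar x(ml)=x^\circ(l)$. By convexity, $\|\bar x\|\le\sqrt m\,\zeta$. Since $\partial\bar x=\delta_0\xi+SN\hat z$, equation (6) gives
$$(T-\partial E)\hat z=\delta_{-h}\xi-\partial f,\qquad f=g+\bar x-\hat x+E\hat z .$$
Put $z=\Sigma\hat z+H\Sigma f$. By Lemma 3 and (5), $Tz=\delta_0\xi$.

The sequence $f$ vanishes for $t<-h$, and $\Sigma$ delays every level by at least $h$. Hence $z$ vanishes for $t<0$. Outputs of $H$ satisfy $u=Fx$, and $F$ commutes with $\Sigma$. Thus $V=\Sigma(\hat u-F\hat x)$, and $z$ is feasible.

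Finally, $\max(1,\varepsilon)\le m\le1+\varepsilon$ gives
$$\|f\|\le\Big(\sqrt{2\varepsilon}+\sqrt m+\frac{1+2\varepsilon}{\sqrt m}\Big)\zeta\le5\sqrt{1+\varepsilon}\,\zeta .$$
Therefore $\|z\|\le6K\sqrt{1+\varepsilon}\,\zeta$, and $\|z\|_Q^2\le\kappa\|z\|^2$ completes the proof. ∎

### E. One Controller for All Covariances

*Proof of Theorem 1.* First let the family be finite. The feasible tuples $\Phi$ form a nonempty affine subset of $\ell^2$. Consider
$$\Psi(\Phi,W)=\sum_\theta\mathbf{Tr}\{(P_\theta-\rho X_\theta)W_\theta\}.$$
Lemmas 4 and 5 give $\inf_\Phi\Psi\le0$ when all $W_\theta\succ0$. Since $P_\theta\succeq0$, replacing $W_\theta$ by $W_\theta+\eta I$ and letting $\eta\downarrow0$ extends this to $W_\theta\succeq0$.

The function $\Psi$ is continuous, convex in $\Phi$ and linear in $W$. The set $\{W_\theta\succeq0,\ \sum_\theta\mathbf{Tr}\,W_\theta=1\}$ is compact and convex. Under these conditions, Sion's theorem [18] allows the infimum over $\Phi$ and the supremum over this set to be exchanged. Hence
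$$\inf_\Phi\max_\theta\lambda_{\max}(P_\theta-\rho X_\theta)\le0 .$$
A minimizing sequence is bounded in $\ell^2$, so it has a subsequence that converges at each $t$. The limit is feasible, and Fatou's lemma gives $P_\theta\preceq\rho X_\theta$ for all $\theta$.

Now let the family be infinite. For each plant, the responses with $P_\theta\preceq\rho X_\theta$ form a compact set under pointwise convergence. Feasibility is a collection of closed conditions, each involving at most two plants. Any finitely many of them can be met, by the finite case. By Tychonoff's theorem, all can be met together.

Feasibility imposes no condition for $t\ge hD$. We may therefore use $\Phi_u(t)=-L\Phi_x(t)$ from that time on. This cannot increase $P$, and it makes the response stable and rational. ∎

The resulting controller has the form found in [1]: LQR acting on the estimate from common information, plus finitely many correction terms.

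### F. Output Feedback

*Proof of Theorem 2.* Let $\Phi$ now be the closed-loop map from $(Sw,v)$ to $(x,u)$. Define
$$T'=\begin{bmatrix}I-SA\\-C\end{bmatrix},\qquad\mathcal D_0\Phi=(T\Phi,\Phi T'),\qquad\mathcal D_1(a,b)=aT'-Tb .$$
As in [13], the optimal centralized response $\Phi^\circ$ satisfies $\mathcal D_0\Phi^\circ=\iota$, where $\iota=\delta_0([I\ \ 0],[I\ \ 0]^\top)$. Direct substitution gives $\mathcal D_1\mathcal D_0=0$ and $\mathcal D_1\iota=0$.

Use the Frobenius inner product, and let level $n\ge0$ consist of the blocks with $d(i,j)=n$. Let $\Sigma$ delay level $n$ by $n$ steps. Left and right multiplication by local matrices are now both tridiagonal, and $C$ preserves levels. The calculation of Lemma 3 gives
$$\tilde{\mathcal D}_l:=\Sigma^{-1}\mathcal D_l\Sigma=\mathcal D_l-\partial E_l,\qquad\|E_l\|\le2\sqrt2\,\nu\le3\nu,\qquad l=0,1 .$$
The $E_l$ are causal because $h=1$. We still have $\tilde{\mathcal D}_1\tilde{\mathcal D}_0=0$, and $\Sigma\iota=\iota$ gives $\tilde{\mathcal D}_1\iota=0$.

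Apply Lemma 1 to $(A^\top,C^\top)$, transpose the result, and delay its second block by one step. This gives a causal, stable $G'$ with $G'T'=I$ and $\|\partial G'\|\le6K$. Put
$$\mathcal H_0(a,b)=Ga+(I-GT)bG',\qquad\mathcal H_1c=(0,-Gc).$$
Then
$$\mathcal D_0\mathcal H_0+\mathcal H_1\mathcal D_1=I,\qquad\|\partial\mathcal H_0\|\le61K^2,\qquad\|\partial\mathcal H_1\|\le6K .$$
The operator $\mathcal R=E_0\,\partial\mathcal H_0+\partial\mathcal H_1E_1$ thus has norm at most $201K^2\nu<1/2$.

If $\tilde{\mathcal D}_1r=0$, then $\mathcal D_1r=\partial E_1r$, and hence
$$\partial r-\tilde{\mathcal D}_0\,\partial\mathcal H_0r=\partial\mathcal Rr.\tag{9}$$
Applying $\tilde{\mathcal D}_1$ shows that $\tilde{\mathcal D}_1\mathcal Rr=0$, because $\partial$ is injective on $\ell^2$.

The initial residual is $\iota-\tilde{\mathcal D}_0\Phi^\circ=\partial r_0$ with $r_0=E_0\Phi^\circ$, so $\tilde{\mathcal D}_1r_0=0$. Summing (9) over $r=\mathcal R^kr_0$ shows that
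$$\tilde\Phi=\Phi^\circ+\partial\mathcal H_0(I-\mathcal R)^{-1}r_0$$
satisfies $\tilde{\mathcal D}_0\tilde\Phi=\iota$. It is causal, stable and rational by the small-gain theorem, and
$$\|\tilde\Phi-\Phi^\circ\|\le366K^2\nu\|\Phi^\circ\| .$$

Set $\Phi=\Sigma\tilde\Phi$. Then $\mathcal D_0\Phi=\iota$, and $\Phi_{ij}(t)=0$ for $t<d(i,j)$. The equation for $\Phi T'$ gives $\Phi_{uw}=\Phi_{uv}C(I-SA)^{-1}$. Hence $\Phi$ is produced by
$$u=\Phi_{uv}\big(y-C(I-SA)^{-1}SBu\big).$$
The inner filter is strictly causal and has the same support property, which is preserved under products. This law therefore uses only available information.

Block-diagonal weights commute with $\Sigma$, so $\Phi$ and $\tilde\Phi$ have equal cost. The square root of the cost is a norm between $\|\cdot\|$ and $\kappa\|\cdot\|$. The triangle inequality completes the proof. ∎

## V. SHARPNESS OF THE RESULTS

Consider two adjacent nodes, one holding the state and the other the input, with $Q=I$. The last $h$ disturbances are independent of the controller's information. Splitting them off leaves an LQR problem with noise $A^hw$. The optimum over all admissible controllers is therefore
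$$J_d=\mathbf{Tr}\Big\{W\Big(\sum_{t<h}(A^t)^\top A^t+(A^h)^\top XA^h\Big)\Big\}.$$

*The linear order is optimal.* Take $A=1$ and $B=\nu\le1$. Then $F=0$ gives $K=1$, and $X=\frac12+(\frac14+\nu^{-2})^{1/2}\le2/\nu$. Thus $J_d/J_c=1+h/X\ge1+\varepsilon/2$. This matches (4) for both small and large $\varepsilon$.

*Case (a) needs a short delay.* Take $A=1+a$ and $B=a$, with $0<a\le1$. Then $\nu=\sqrt2a$, and $F=-2$ gives $K\le2\sqrt5$. However, $J_d/J_c\ge(1+a)^{2h}\ge2^\varepsilon$.

*The dependence on $K$ cannot be removed.* Let $A$ be diagonal with $n$ distinct entries in $[1+a/2,1+a]$. Let $B$ be a column of norm $a$ with no zero entry. Take $h=1$ and $W=x_0x_0^\top$, where $x_0=A^{-1}B$.

The input $-1$ cancels $x_0$ in one step, so $J_c\le1+a^2$. On the other hand, $A-BL$ is stable and $\det(A-BL)=\det A/(1+B^\top XB)$. Hence
$$J_d\ge B^\top XB\ge\det A-1 .$$
The ratio tends to infinity with $n$, although $\varepsilon=\sqrt2a$ is fixed and arbitrarily small.

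Finally, Theorem 3 shows that the order $T_s$ in Corollary 1 is attained by platoons with $h=1$. The absolute loss per vehicle there grows like $\log M$, so a size-independent additive bound is impossible.

## VI. SUMMARY AND CONCLUSIONS

Under Assumptions 1 and 2, the relative cost of hop-by-hop communication is at most linear in the delay of one hop, provided that this delay is short or that $F$ is decentralized. Given the constants in the assumptions, the network size, the noise correlation and the delayed arrival of model data do not affect the bound. For the platoon of [1], this gives a guarantee at every length and every delay.

The constants have not been optimized, and message sizes have not been limited. The design for an infinite family of models is an existence result. Output feedback with $h>1$ and singular state weights are not covered.

## REFERENCES

[1] H. R. Feyzmahdavian, A. Alam and A. Gattami, "Optimal distributed controller design with communication delays: Application to vehicle formations," arXiv:1309.4251.

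[2] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Autom. Control*, 17, 1972.

[3] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, 6, 1968.

[4] B. Bamieh and P. G. Voulgaris, "A convex characterization of distributed control problems in spatially invariant systems with communication constraints," *Syst. Control Lett.*, 54, 2005.

[5] A. Lamperski and J. C. Doyle, "The H2 control problem for quadratically invariant systems with delays," arXiv:1312.7724.

[6] A. Lamperski and L. Lessard, "Optimal decentralized state-feedback control with sparsity and delays," arXiv:1306.0036.

[7] A. Gattami and S. Mitter, "Optimal control and estimation for partially nested interconnected systems," arXiv:1205.1907.

[8] S. Shin, Y. Lin, G. Qu, A. Wierman and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.*, 61, 2023.

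[9] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699.

[10] M. R. Jovanović and B. Bamieh, "On the ill-posedness of certain vehicular platoon control problems," *IEEE Trans. Autom. Control*, 50, 2005.

[11] L. Ballotta, M. R. Jovanović and L. Schenato, "Can decentralized control outperform centralized? The role of communication latency," *IEEE Trans. Control Netw. Syst.*, 10, 2023.

[12] F. Farokhi, C. Langbort and K. H. Johansson, "Optimal structured static state-feedback control design with limited model information for fully-actuated systems," arXiv:1112.3839.

[13] Y.-S. Wang, N. Matni and J. C. Doyle, "A system level approach to controller synthesis," arXiv:1610.04815.

[14] R. K. Ritt, "A condition that $\lim n^{-1}T^n=0$," *Proc. Amer. Math. Soc.*, 4, 1953.

[15] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.*, 34, 1973.

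[16] C.-Y. Kao and B. Lincoln, "Simple stability criteria for systems with time-varying delays," *Automatica*, 40, 2004.

[17] M. Crainic, "On the perturbation lemma, and deformations," arXiv:math/0403266.

[18] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 8, 1958.

[19] K. J. Åström, *Introduction to Stochastic Control Theory*, Academic Press, 1970.

## APPENDIX

### A. Proof of Lemma 1

By stabilizability, $N$ has full row rank. Thus $\Lambda=(NN^\top)^{1/2}$ satisfies $0\prec\Lambda\preceq\nu I$. The matrix $Y=-N^\top\Lambda^{-1}$ is an isometry, with $NY=-\Lambda$ and $N=-\Lambda Y^\top$. Let $Y_x$ denote its state rows, and put
$$\Omega=(\partial+S\Lambda)^{-1},\qquad G=\big(Y+H(I-Y_x)\big)\Omega .$$
The system $\Omega$ is stable, and (5) gives $TG=(\partial+S\Lambda)\Omega=I$. The first factor of $G$ has norm at most $3K$.

Diagonalizing $\Lambda$ shows that $\|\Omega\Lambda\|\le1$. Hence $\|\partial\Omega\|\le2$, $\|\Omega N\|\le1$ and $\|\Omega T\|\le3$. Finally,
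$$\|\Omega\delta_0Na\|^2=\sum_{t\ge0}|(I-\Lambda)^t\Lambda Y^\top a|^2\le\nu|a|^2 .\qquad∎$$

### B. Proof of Corollary 1

Let $(\Delta v)_i=v_{i-1}-v_i$. The plant is controllable, since $b_i\ne0$ and $\Delta$ has full row rank. After scaling the cost and the inputs, Assumption 1 holds with $\kappa$ and $\nu/T_s$ bounded in terms of the parameter bounds.

Put $\mu=4\sqrt{\bar\gamma}\le1/T_s$, and define a bounded block-diagonal $F$ by
$$b_iu_i=(a_i-\mu)v_i+(\beta_i+\gamma_i)d_i .$$
Let $|\lambda|>1$, $s=(\lambda-1)/T_s$ and $\Gamma=\operatorname{diag}(\gamma_i)$. Then $(\lambda-1)(\lambda I-A-BF)^{-1}$ maps $(f_d,f_v)$ to $s(d,v)$, where
$$sd-\Delta v=f_d,\qquad(s+\mu)v+\Gamma\Delta^\top d=f_v .$$
Eliminating $v$ gives
$$\big(s(s+\mu)+\Delta\Gamma\Delta^\top\big)d=(s+\mu)f_d+\Delta f_v .$$
The symmetric matrix $\Delta\Gamma\Delta^\top$ has spectrum in $[0,\mu^2/4]$. On each eigenspace, the left factor is therefore $(s+p)(s+p')$, with $0\le p\le p'$ and $p+p'=\mu$.

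For $0\le r\le1/T_s$, the condition $|\lambda|>1$ implies $|s+r|>r$. Thus
$$|s|\le2|s+p|,\qquad|s+\mu|\le2|s+p'|,\qquad|s+p'|\ge\mu/2 .$$
The equations are uniquely solvable, and $\|\Delta\|\le2$ yields
$$|sd|\le4|f_d|+\frac8\mu|f_v|,\qquad|sv|\le2|f_v|+\frac{2\bar\gamma}\mu|sd| .$$
Assumption 2 holds with $K$ independent of $M$ and $T_s$, and (4) applies. ∎

### C. Proof of Theorem 3

Let
$$n(\sigma)=c(1,\sigma/T_s),\qquad I_\eta=\int_{-\eta}^{\eta}\frac{d\sigma}{n(\sigma)} .$$
We show that the optimal cost is $(1+o(1))M\log M/I_\eta$, with $\eta=1$ for $J_d$ and $\eta=\infty$ for $J_c$. Evaluating $I_\infty/I_1$ then gives the formula. Vehicles are indexed relative to the location of a unit disturbance, and $\|z\|_Q^2$ denotes the sum of the stage costs (2).

*Upper bound.* For $h=1$, node $j$ knows $w_j(s)$ at time $s+1$. A response is therefore admissible if $u_i(t)=0$ for $|i|>t$. Any array $\Pi(i,t)$ defines a trajectory through
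$$d_i(t)=\Pi(i,t)-\Pi(i-1,t),\qquad T_sv_i(t)=\Pi(i,t)-\Pi(i,t+1),$$
with $u$ determined by (1).

Take $\Pi(i,0)=\mathbf 1_{i\ge0}$ for a gap disturbance and $\Pi(i,0)=0$ for a velocity disturbance. The initial velocity and the choice $u(0)=0$ determine $\Pi(\cdot,1)$ and $\Pi(\cdot,2)$. These differ from $\Pi(\cdot,0)$ only at $i=-1,0$. Returning to $\Pi(\cdot,0)$ from $t=3$ on requires inputs only on $|i|\le\min(t,2)$. This removes a velocity disturbance at cost $O(1)$.

For a gap disturbance, choose $\varphi\in C_c^\infty(-\eta,\eta)$ with integral 1. Keep $\Pi(\cdot,t)=\Pi(\cdot,0)$ for $3\le t\le t_0$, and set
$$\Pi(i,t)=\int_{-\infty}^{i/t}\varphi,\qquad t_0<t\le M .$$
Then reduce $\Pi$ linearly to zero over $M\le t\le2M$. When $\eta=1$, this is admissible for a sufficiently large $t_0$ depending only on $\varphi$.

The first phase costs $O(1)$. So does the last, in which all variables are $O(1/M)$. In the middle phase, only $O(t)$ vehicles are involved, and with $\sigma=i/t$,
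$$(d_i,T_sv_i)=t^{-1}\varphi(\sigma)(1,\sigma)+O(t^{-2}).$$
First differences of these quantities in space and time are $O(t^{-2})$, and the two end vehicles contribute $O(t^{-2})$ to the cost. The stage cost is thus at most $t^{-1}\int n\varphi^2+O(t^{-2})$.

The total is at most $\log M\int n\varphi^2+O(1)$, uniformly in the disturbance location. The infimum of $\int n\varphi^2$ is $1/I_\eta$, approached as $\varphi\to1/(I_\eta n)$. Summing over disturbances gives the upper bound.

*Lower bound.* Take any controller of finite cost and a scalar component $\omega$ of $w$. For each $s$, the sequence
$$z(t)=\mathbf E\{(x,u)(s+1+t)\,\omega(s)\},\qquad t\ge0,$$
is a trajectory of (1) from the corresponding unit disturbance. For an admissible controller, induction shows that the variables of vehicle $i$ at time $s+1+t$ do not depend on $\omega(s)$ when $|i|>t$. Hence $z$ vanishes there. Let $\mathcal C$ be the cone $|i|\le t$ if $\eta=1$, and the half-plane $t\ge0$ if $\eta=\infty$.

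The scalar noises are orthonormal. By Bessel's inequality and averaging over $s$, $J$ is at least the sum over $\omega$ of the least cost of a trajectory supported in $\mathcal C$, on any fixed finite horizon. We keep only the gap disturbances.

We use a logarithmic cutoff, as in the classical capacity estimate for a sector. Let $\mathbf Q$ be the positive definite matrix of the form $(d,f)\mapsto c(d,f/T_s)$, and put
$$r^2=(t,i)\,\mathbf Q\,(t,i)^\top,\qquad\ell=\log(M/\log M),\qquad p(t,i)=\chi(\ell^{-1}\log r).$$
Here $\chi$ is smooth, equals 1 on $(-\infty,0]$, and vanishes on $[1,\infty)$. For all but $o(M)$ disturbance locations, the support of $p$ stays away from the ends of the platoon. Choose a horizon extending past this support.

The second derivatives of $p$ are $O(\ell^{-1}(1+r)^{-2})$, and this bound has $\ell^2$ norm $O(1/\ell)$ on the lattice. Multiply the gap equation by $p$ and sum by parts. Since $p(0,0)=1$,
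$$1=-\sum_{t,i}\nabla p\cdot(d_i,T_sv_i)+O(\|z\|/\ell).\tag{10}$$

Define $(\bar d,T_s\bar v)=-\mathbf Q^{-1}\nabla p$ and $b\bar u=a\bar v+(\beta+\gamma)\bar d$. The main term of (10) is the sum of the bilinear form of $c$, evaluated at $(\bar d,\bar v)$ and $(d_i,v_i)$. By (1),
$$av_i+(\beta+\gamma)d_i=bu_i-\frac{v_i(t+1)-v_i(t)}{T_s}-\gamma(d_{i+1}-d_i).$$
Summing by parts moves the two differences onto $\bar u$. Since $v(0)=0$, they contribute only $O(\|z\|/\ell)$. Thus
$$1=\sum_{\mathcal C}\big[q^\tau(\bar d-\tau\bar v)(d-\tau v)+q^d\bar dd+q^v\bar vv+q^u\bar uu\big]+O(\|z\|/\ell).$$
Cauchy–Schwarz and $\|z\|=O(\|z\|_Q)$ give
$$1\le\|z\|_Q\Big[\Big(\sum_{\mathcal C}c(\bar d,\bar v)\Big)^{1/2}+O(1/\ell)\Big].$$

Now $c(\bar d,\bar v)=\chi'^2/(\ell r)^2$. Comparing the sum with an integral and substituting $i=\sigma t$,
$$\sum_{\mathcal C}c(\bar d,\bar v)=\frac{I_\eta}{\ell}\int\chi'^2+O(\ell^{-2}).$$
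The integral $\int\chi'^2$ can be taken arbitrarily close to 1, and $\ell\sim\log M$. Each of these $M-o(M)$ disturbances therefore costs at least $(1-o(1))\log M/I_\eta$, which matches the upper bound. ∎
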